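# Universal Coresets for Normalized LASSO Regression: A Threshold at $\lambda\asymp(\log d)^{-3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the $\ell_1$ penalty can shrink a LASSO coreset that must stay valid under further regularization. The known sensitivity-sampling coreset has $\tilde O(d/\epsilon^2)$ rows, and it can be reused for the elastic net, for weighted LASSO, and after deleting features. We require this reuse for every additional coordinatewise monotone penalty, but ask only for good minimizers. Assume that $A$ has spectral norm at most one, that $\|b\|_2\le1$, and that $\lambda$ is below an absolute constant. We show that the optimal worst-case size has order $\min\{d,\sqrt d\,2^{\Theta(\lambda^{-2/3})}\}$ for a 2-approximation and $\min\{d^2,\sqrt d\,2^{\Theta(\lambda^{-2/3})}\}$ for exact solutions. Thus $d^{1/2+o(1)}$ rows preserve all solutions exactly when $\lambda\gg(\log d)^{-3/2}$. Below a constant multiple of this threshold, the $\ell_1$ penalty saves at most a constant factor. The key step is a support bound: over all these penalties together, the minimizers use at most $2^{O(\lambda^{-2/3})}$ features, and the exponent $2/3$ is optimal.

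## 1 Introduction

A sparse model is often fitted many times to the same data. After solving the LASSO (Tibshirani, 1996), one may add a ridge term (Zou & Hastie, 2005), reweight the coordinates (Zou, 2006), or delete features to find alternative models (Hara & Maehara, 2017). A coreset is most useful when one subset of rows serves all of these fits.

**LASSO with a Monotone Penalty.** Let $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$ and $\lambda>0$. A lower semicontinuous function $\psi:\mathbb R^d\to[0,\infty]$ is *monotone* if $\psi(0)=0$ and $\psi(Dx)\le\psi(x)$ for all $x$ and all diagonal $D$ with entries in $[0,1]$. The problem is to minimize

$$F_\psi(x)=\|Ax-b\|_2^2+\lambda\|x\|_1+\psi(x).$$

This covers the elastic net, the sparse group LASSO, weighted LASSO with weights at least $\lambda$, feature deletion, and sign or cardinality constraints. Convexity is not required.

Anonymous (n.d.) analyzed a sampling algorithm, LASSO-Sens, that preserves the LASSO objective at every $x$ with
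$$\tilde O\big(\epsilon^{-2}d\,((\log d)^3\min\{1,\log d/\lambda^2\}+\log(1/\delta))\big)$$
rows. That paper asks about the elastic net and more complex regularizers. Its guarantee survives the addition of any $\psi\ge0$, so the remaining issue is the size, on which $\lambda$ has only a logarithmic effect. Chhaya et al. (2020) showed that $\lambda$ cannot reduce the optimal size if the objective must be preserved at every $x$. We therefore require only that the coreset produce good solutions.

**Universal Coreset for LASSO.** For $w\in\mathbb R^n_{\ge0}$, let

$$F^w_\psi(x)=\sum_i w_i(A_{i:}x-b_i)^2+\lambda\|x\|_1+\psi(x).$$

For $\alpha\ge1$, we call $w$ a *universal $\alpha$-coreset* if, for every monotone $\psi$, every minimizer $\tilde x$ of $F^w_\psi$ satisfies $F_\psi(\tilde x)\le\alpha\min F_\psi$. Its size is $|\operatorname{supp}(w)|$. The weights may depend arbitrarily on $A,b,\lambda,\alpha$.

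The value of $\lambda$ is meaningful only after fixing a scale. Following Mai et al. (2023), we call an input *normalized* if $A$ has spectral norm at most one and $\|b\|_2\le1$. Let $m(d,\lambda,\alpha)$ be the least $m$ such that every normalized input with $d$ features has a universal $\alpha$-coreset of size at most $m$.

### 1.1 Our Contribution

We determine this quantity up to constant factors in the size and in $\lambda$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge16$, let $\alpha=1$ or $\alpha\ge2$, and let $0<\alpha\lambda\le1/125$. Put $N=d^2$ if $\alpha=1$, and $N=d$ otherwise. Then*

$$c\min\Big\{N,\ \sqrt d\,2^{c(\alpha\lambda)^{-2/3}}\Big\}\le m(d,\lambda,\alpha)\le C\min\Big\{N,\ \sqrt d\,2^{C(\alpha\lambda)^{-2/3}}\Big\}.$$

For $\lambda\le1/250$ and a small absolute constant $c'$, this gives the following sizes.

| Regime | Factor 2 | Exact |
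|---|---|---|
| $\lambda$ fixed | $\Theta(\sqrt d)$ | $\Theta(\sqrt d)$ |
| $\lambda(\log d)^{3/2}\to\infty$ | $d^{1/2+o(1)}$ | $d^{1/2+o(1)}$ |
| $\lambda\le c'(\log d)^{-3/2}$ | $\Theta(d)$ | $\Theta(d^2)$ |

Above the threshold, the size of LASSO-Sens can be improved almost quadratically, and independent sampling achieves this (Theorem 7). Below it, LASSO-Sens is optimal at constant accuracy up to logarithms. The lower bounds need only ordinary LASSO problems on subsets of the features.

The exponent comes from a fact about variable selection. A single LASSO solution on a normalized input has at most $4/\lambda^2$ nonzero entries, since each active column has inner product $\pm\lambda/2$ with a residual of norm at most one. Over all penalties, many more features can appear, but their number is still independent of $d$.

**Theorem 2.** *For every normalized input and $0<\lambda\le1$, one set of $2^{O(\lambda^{-2/3})}$ features contains the support of every minimizer of $F_\psi$ for every monotone $\psi$. For every $\lambda\le1/27$, there is a normalized input on which such a set needs $2^{\lfloor\lambda^{-2/3}/9\rfloor}$ features, even if $\psi$ only deletes features.*

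The constants in our upper bounds are large and unoptimized. The results are asymptotic, and we report no experiments.

### 1.2 Other Related Work

Spectral sparsification gives $O(d/\epsilon^2)$ rows under arbitrary constraints or nonnegative penalties (Batson et al., 2012; Boutsidis et al., 2013). Carathéodory's theorem gives exact coresets with $O(d^2)$ rows, which Maalouf et al. (2019) use for the LASSO and the elastic net. Theorem 1 locates the range of $\lambda$ in which these dependences on $d$ can be beaten.

For one normalized LASSO objective, Mai et al. (2023) give oblivious sketches with $O(\log d/(\lambda\epsilon)^2)$ rows and a lower bound of $\Omega(\log(\lambda d)/\lambda^2)$. Such sketches mix rows. Their lower bounds for row sampling concern $k$-sparse regression with unseen labels, or sparse embeddings.

Lemma 8 of Anonymous (n.d.) states a single-objective lower bound that reaches $\Omega(\epsilon^{-2}d\log d)$ at $\lambda=O(d^{-1/2})$. Its proof treats the selected rows as independent of the data, and for data-dependent weights that bound would contradict spectral sparsification. We do not use it. Our lower bounds allow arbitrary data-dependent weights, but they concern a family of objectives.

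Safe screening (El Ghaoui et al., 2010) discards features for a specified LASSO problem. Support bounds for a specified objective are also known for $\ell_1$-regularized PageRank (Fountoulakis et al., 2019). Theorem 2 gives one set for all monotone penalties.

Our proofs borrow several ideas:

- Compact support caused by an $L^1$ term is classical in variational problems (Brezis, 1974; Siegel & Tekin, 2017). We use the IMS localization identity (Cycon et al., 1987) and an iteration in the style of De Giorgi.
- A related cubic rate occurs in quadratic optimization over the $\ell_1$ ball (Ouyang, 2026).
- Sparsification by repeated coloring follows the discrepancy approach to approximate Carathéodory theorems (see Reis & Rothvoss, 2022).
- Our hard instance combines a branching version of the chain quadratic (Nesterov, 2004) with a competition between spikes and flat vectors (compare Candès & Plan, 2009).

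## 2 Preliminaries

All inputs are normalized. The objectives $F_\psi$ and $F^w_\psi$ are lower semicontinuous, coercive and finite at zero, so they have minimizers.

Let $A'=[-b\ \ A]$, with columns indexed by $0,\dots,d$ and rows $a_i$. Write $A'_J$ and $a_{i,J}$ for the restrictions to a set $J$ of columns. Put $G=A'^\top A'$, so that $\|Ax-b\|_2^2=y^\top Gy$ for $y=(1,x)$. The columns of $A'$ have norm at most one, and its spectral norm is at most $\sqrt2$. Hence

$$|G_{jk}|\le1,\qquad \sum_kG_{jk}^2\le2.\tag{1}$$

**Leverage Scores.** For a matrix $B$ with $r$ columns, the scores $\tau_i(B)=B_{i:}(B^\top B)^+B_{i:}^\top$ sum to at most $r$. Let $\epsilon,\delta\in(0,1)$. Keep row $i$ independently with probability $p_i\ge\min\{1,C_0\epsilon^{-2}\tau_i(B)\log(2r/\delta)\}$ and give it weight $w_i=1/p_i$, where $C_0$ is an absolute constant. With probability at least $1-\delta$, the weighted sum $\sum_iw_i(B_{i:}y)^2$ lies in $(1\pm\epsilon)\|By\|_2^2$ for all $y$ (Tropp, 2012; Cohen et al., 2015).

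**Spectral Sparsification** (Batson et al., 2012). There is a vector $w\ge0$ with $O(r)$ nonzero entries such that $B^\top B\preceq B^\top\operatorname{diag}(w)B\preceq2B^\top B$.

**Partial Coloring** (Lovett & Meka, 2015). Let finitely many vectors $u_l\in\mathbb R^N$ and thresholds $c_l\ge0$ satisfy $\sum_l e^{-c_l^2/16}\le N/16$. Then some $\chi\in[-1,1]^N$ has at least $N/2$ entries in $\{\pm1\}$ and satisfies $|\langle\chi,u_l\rangle|\le c_l\|u_l\|_2$ for all $l$. This is Theorem 4 of the arXiv version, with its tolerance sent to zero by compactness.

## 3 Localized Sensitivity Sampling for LASSO Regression

Let $0<\lambda\le1$ and $H=\lceil550\lambda^{-2/3}\rceil$. We arrange the features by their distance from the response. Join distinct columns $j,k$ with $G_{jk}\ne0$ by an edge of length $\log_2(2/|G_{jk}|)$. Let $\operatorname{dist}(j)\in[0,\infty]$ be the shortest-path distance from column $0$. Define the *level* of column $j$ and the *core* by

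$$\ell_j=\min\{H,\lfloor\operatorname{dist}(j)\rfloor\},\qquad J=\{j:\ell_j<H\}.$$

The score $\sigma_i=\|a_{i,J}\|_2\|a_i\|_2$ measures the contribution of row $i$ to inner products that involve the core.

**Algorithm 1: Localized sampling**

**Input:** a normalized input $(A,b)$, $\lambda\in(0,1]$, and $\epsilon,\delta\in(0,1)$.

1. Find $J$ by Dijkstra's algorithm, stopped at distance $H$.
2. Set $\varrho_i=\epsilon^{-2}\tau_i(A'_J)+4^H\sigma_i$.
3. Set $p_i=\min\{1,\gamma\varrho_i\}$, where $\gamma=C_1\log(2d/\delta)$ and $C_1$ is a large absolute constant.
4. Independently set $w_i=1/p_i$ with probability $p_i$, and $w_i=0$ otherwise. Return $w$.

The algorithm computes only $|J|$ columns of $G$ and solves no LASSO problem. The following lemma is proved in Appendix A.

**Lemma 3.** *We have $|J|\le2\cdot4^H$ and $\Sigma:=\sum_i\sigma_i\le\sqrt{|J|(d+1)}$. Moreover, $|G_{jk}|\le4\cdot2^{-|\ell_j-\ell_k|}$ for all $j,k$.*

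### 3.1 Sampling Error Analysis

Call a symmetric positive semidefinite matrix $Q$ *admissible* if

$$|Q_{jk}-G_{jk}|\le2^{-H}\qquad\text{for all }j\in J,\ 0\le k\le d.$$

No accuracy is required between two columns outside the core. We show that admissibility confines every minimizer to the core. The proofs are in Appendices B.1–B.3.

First, gradually shrinking a minimizer across the levels cannot improve it. This restricts how its mass is distributed.

**Lemma 4.** *Let $Q$ be admissible and $\psi$ monotone. Let $x$ minimize $y^\top Qy+\lambda\|x\|_1+\psi(x)$, where $y=(1,x)$. Put $\nu_t=(5/\lambda)\sum_{j:\ell_j=t}|y_j|$ for integers $t\ge0$. Then $5\le\sum_t\nu_t\le15/\lambda^2$, and every real sequence $f$ with $f_0=0$ satisfies*

$$\sum_t\nu_tf_t^2\le\sum_{t,t'}2^{-|t-t'|}\nu_t\nu_{t'}(f_t-f_{t'})^2.\tag{2}$$

The left side of (2) is linear in the mass and the right side is quadratic, so a small tail must vanish. The next lemma quantifies this.

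**Lemma 5.** *Let $(\nu_t)_{t\ge0}$ be nonnegative and finitely supported, with sum $Z\ge1/2$. If (2) holds whenever $f_0=0$, then $\nu_t=0$ for all $t\ge220Z^{1/3}$.*

Since $220\cdot15^{1/3}<550$, the two lemmas give $\nu_H=0$. This proves the following.

**Lemma 6.** *For every admissible $Q$ and monotone $\psi$, every minimizer in Lemma 4 is supported in $J$. In particular, this holds for $Q=G$.*

It remains to choose weights that give an admissible Gram matrix and preserve the objective on the core.

**Theorem 7.** *For a normalized input and $0<\lambda\le1$, Algorithm 1 returns a universal $(1+\epsilon)$-coreset with probability at least $1-\delta$. Its expected size is at most*

$$2^{O(\lambda^{-2/3})}\big(\sqrt d+\epsilon^{-2}\big)\log(2d/\delta).$$

Partial coloring removes both the logarithm and the error.

**Theorem 8.** *For a normalized input and $0<\lambda\le1$, there is a vector $w\ge0$ of size $O(4^H\sqrt d+16^H)$ such that, for every monotone $\psi$, the objectives $F_\psi$ and $F^w_\psi$ have the same minimizers and the same minimum value.*

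## 4 Lower Bounds on the Coreset Size

The hard instance sends the response through a binary tree. The penalty chooses the leaf that receives it, and the coreset must be prepared for every leaf.

**The Instance.** Fix integers $h,s\ge1$. Take a path $u_1,\dots,u_h$, and make $u_h$ the root of a complete binary tree of depth $h$. The word *leaf* refers to the $2^h$ leaves of that binary tree.

Each leaf $v$ owns a block $B_v$ of $s^2$ rows, and we set $q_v=\mathbf 1_{B_v}/s$. Every other vertex $u$ owns one row, and we set $q_u=e_u$. These vectors are orthonormal. The matrix $A$ has three types of columns:

- an *edge* column $(q_u-q_{u'})/3$ for each edge $(u,u')$, directed away from $u_1$;
- a *sink* column $q_v/3$ for each leaf $v$;
- a *spike* column $e_i/3$ for each row $i$ of each block $B_v$.

The response is $b=h^{-1/2}\sum_{t=1}^hq_{u_t}$. Let $T_v$ consist of the edges from $u_1$ to $v$, the sink of $v$, and the spikes of $B_v$. For any fixed $\Lambda\in[1,\infty]$, put

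$$\psi_v(x)=\Lambda\sum_{j\notin T_v}|x_j|.$$

The case $\Lambda=1$ is a weighted LASSO with two weights. The case $\Lambda=\infty$, with $\infty\cdot0=0$, is the ordinary LASSO on the features $T_v$. The next three results are proved in Appendix B.4.

**Lemma 9.** *The instance is normalized and has at most $5\cdot2^hs^2$ columns. For every leaf $v$:*

1. *Some $x$ supported on the edges and sink of $T_v$ has $Ax=b$, $\|x\|_1\le6h^{3/2}$, and sink coefficient $3\sqrt h$.*
2. *If $x$ vanishes on the sink of $v$ and uses fewer than $s$ spikes of $B_v$, then $\|Ax_{T_v}-b\|_2\ge1/2$ and $F_{\psi_v}(x)\ge1/4$. Here $x_{T_v}$ is $x$ with the entries outside $T_v$ set to zero.*

If a coreset keeps fewer than $s$ rows of $B_v$, the spikes imitate the sink on those rows at a lower $\ell_1$ cost. This gives the first lower bound.

**Theorem 10.** *Let $d\ge10$, $\alpha\ge1$ and $0<\alpha\lambda\le1/27$. Then*

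$$m(d,\lambda,\alpha)\ge\tfrac1{15}\min\Big\{d,\ \sqrt d\,2^{(\alpha\lambda)^{-2/3}/18}\Big\}.$$

*This holds even if only the penalties $\psi_v$ must be served, and only one coreset minimizer per penalty must be good.*

With two trees, a penalty can choose a pair of sinks. The exact solutions then determine quadratically many entries of the Gram matrix.

**Theorem 11.** *Let $d\ge16$ and $0<\lambda\le1/125$. Even if the penalties only delete features,*

$$m(d,\lambda,1)\ge\tfrac1{512}\min\Big\{d^2,\ 2^{2\lambda^{-2/3}/25}\Big\}.$$

**Proof of Theorem 1.** Apply Theorem 8 with parameter $\alpha\lambda$, and divide the weights by $\alpha$. Every resulting coreset minimizer minimizes
$$\hat F(x)=\|Ax-b\|_2^2+\alpha\lambda\|x\|_1+\alpha\psi(x).$$
Since $F_\psi\le\hat F\le\alpha F_\psi$, this is a universal $\alpha$-coreset of size $\sqrt d\,2^{O((\alpha\lambda)^{-2/3})}$. Spectral sparsification of $A'$ gives size $O(d)$ for $\alpha\ge2$. The conic Carathéodory theorem, applied to $G=\sum_ia_ia_i^\top$, gives size $O(d^2)$ for $\alpha=1$.

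For $\alpha\ge2$, the lower bound is Theorem 10. For $\alpha=1$, put $Y=2^{\lambda^{-2/3}/25}$. If $Y\le\sqrt d$, Theorem 10 gives $\Omega(\sqrt d\,Y)$. Otherwise $Y^2\ge\sqrt d\,Y$, and Theorem 11 gives $\Omega(\min\{d^2,\sqrt d\,Y\})$. □

**Proof of Theorem 2.** Lemmas 3 and 6 give the upper bound. For the lower bound, take $s=1$, $h=\lfloor\lambda^{-2/3}/9\rfloor$ and $\Lambda=\infty$. Lemma 9 gives $\min F_{\psi_v}\le6/27<1/4$, so every minimizer uses the sink or the spike of $v$. These features are distinct for the $2^h$ leaves. □

**Remark (convexity cannot replace monotonicity).** Let $A=I_d$, $b=e_1$ and $\lambda\le1/250$, and require factor 2. For $\psi=0$, the optimum is at most $\lambda$, and the coreset returns $x_1=\max\{0,1-u\}$ with $u=\lambda/(2w_1)$. Hence $w_1>0$ and $u\le\sqrt{2\lambda}<0.09$. If some $w_j=0$, impose the convex constraint $x_j=2x_1$. The coreset now returns $x_1=1-3u>0.73$, whose true cost is at least $4x_1^2>2$, while $x=0$ costs 1. So all $d$ rows are needed, even for constant $\lambda$.

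## 5 Conclusion

For normalized inputs, the $\ell_1$ penalty gives polynomial savings for universal coresets down to $\lambda\asymp(\log d)^{-3/2}$, and not below. This threshold is where the number of features that can be selected, $2^{\Theta(\lambda^{-2/3})}$, reaches $d$. We have not determined the constant in the exponent, or the dependence on $\epsilon$ for $\alpha=1+\epsilon$ below the threshold. It is also open how many features can be selected when all coordinate weights lie in $[\lambda,2\lambda]$.

## References

Anonymous. On coreset for LASSO regression problem with sensitivity sampling. Manuscript under double-blind review, n.d.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal coresets for least-squares regression. *IEEE Transactions on Information Theory*, 2013.

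H. Brezis. Solutions with compact support of variational inequalities. *Russian Mathematical Surveys*, 1974.

E. Candès and Y. Plan. Near-ideal model selection by $\ell_1$ minimization. *Annals of Statistics*, 2009.

R. Chhaya, A. Dasgupta, and S. Shit. On coresets for regularized regression. *ICML*, 2020.

M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

H. Cycon, R. Froese, W. Kirsch, and B. Simon. *Schrödinger Operators*. Springer, 1987.

L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination for the LASSO and sparse supervised learning problems. arXiv:1009.4219, 2010.

K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng, and M. Mahoney. Variational perspective on local graph clustering. *Mathematical Programming*, 2019.

S. Hara and T. Maehara. Enumerate Lasso solutions for feature selection. *AAAI*, 2017.

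S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 2015. arXiv:1203.5747.

A. Maalouf, I. Jubran, and D. Feldman. Fast and accurate least-mean-squares solvers. *NeurIPS*, 2019.

T. Mai, A. Munteanu, C. Musco, A. Rao, C. Schwiegelshohn, and D. Woodruff. Optimal sketching bounds for sparse linear regression. *AISTATS*, 2023.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.

V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

J. Siegel and O. Tekin. Compact support of $L^1$ penalized variational problems. *Communications in Mathematical Sciences*, 2017.

R. Tibshirani. Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society B*, 1996.

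J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

H. Zou. The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 2006.

H. Zou and T. Hastie. Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society B*, 2005.

## A Missing Proof for the Levels and Scores

**Proof of Lemma 3.** Give each walk from column $0$ the weight $4^{-\text{length}}$, which is the product of $G_{jk}^2/4$ over its edges. By (1), the walks with $t$ edges have total weight at most $2^{-t}$. Hence $\sum_j4^{-\operatorname{dist}(j)}\le2$. Every $j\in J$ has $\operatorname{dist}(j)<H$, so $|J|\le2\cdot4^H$.

Cauchy–Schwarz gives $\Sigma\le\|A'_J\|_F\|A'\|_F\le\sqrt{|J|(d+1)}$.

The last claim is immediate if $G_{jk}=0$ or $\ell_j=\ell_k$. Otherwise both distances are finite, and
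$$|\ell_j-\ell_k|\le|\operatorname{dist}(j)-\operatorname{dist}(k)|+1\le\log_2(4/|G_{jk}|).\qquad\square$$

## B Omitted Proofs of the Upper and Lower Bounds

### B.1 Shrinking a Minimizer

**Proof of Lemma 4.** Since $0\in J$, the objective at $x=0$ is $Q_{00}\le2$. Thus $\psi(x)<\infty$ and $1\le\|y\|_1\le1+2/\lambda\le3/\lambda$. This gives the bounds on $\sum_t\nu_t$.

If $\ell_j\ne\ell_k$, then one of $j,k$ lies in $J$. Admissibility and Lemma 3 give

$$|Q_{jk}|\le4\cdot2^{-|\ell_j-\ell_k|}+2^{-H}\le5\cdot2^{-|\ell_j-\ell_k|}.\tag{3}$$

Put $\theta_j=\eta f_{\ell_j}$, with $\eta>0$ small enough that $|\theta_j|\le\pi/2$ for all $j$. Define $y^c_j=y_j\cos\theta_j$ and $y^s_j=y_j\sin\theta_j$. Then

$$(y^c)^\top Qy^c+(y^s)^\top Qy^s=\sum_{j,k}Q_{jk}y_jy_k\cos(\theta_j-\theta_k).$$

Since $Q\succeq0$, it follows that

$$(y^c)^\top Qy^c-y^\top Qy\le\sum_{j,k}|Q_{jk}y_jy_k|\,\big(1-\cos(\theta_j-\theta_k)\big).$$

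We have $\theta_0=0$, so $y^c=(1,x^c)$ for some $x^c$. Monotonicity gives $\psi(x^c)\le\psi(x)$. Optimality of $x$ now implies

$$\lambda\sum_j|y_j|(1-\cos\theta_j)\le\sum_{j,k}|Q_{jk}y_jy_k|\,\big(1-\cos(\theta_j-\theta_k)\big).$$

Pairs on the same level contribute zero, and (3) applies to all other pairs. Divide by $\eta^2/2$, let $\eta\to0$, and multiply by $5/\lambda^2$. The result is (2). □

### B.2 Bounding the Depth of the Support

**Proof of Lemma 5.** Let $\rho=3/4$. For integers $a\ge0$, define

$$L_a=\sum_{t<a}\rho^{a-t}\nu_t,\qquad R_a=\sum_{t\ge a}\rho^{t-a}\nu_t,\qquad M_a=\sum_{t\ge a}\nu_t.$$

The quantity $Z_a=L_a+M_a=\sum_t\rho^{\max\{a-t,0\}}\nu_t$ is nonincreasing in $a$, and $Z_0=Z$.

For $t<t'$, Cauchy–Schwarz gives $(f_t-f_{t'})^2\le(t'-t)\sum_{t<a\le t'}(f_a-f_{a-1})^2$. Also, $k2^{-k}\le\rho^k$ for all integers $k\ge1$. So (2) implies

$$\sum_t\nu_tf_t^2\le2\sum_{a\ge1}L_aR_a(f_a-f_{a-1})^2.\tag{4}$$

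*A small tail vanishes.* For $a\ge1$, take $f_t=\mathbf 1[t\ge a]$. Then $M_a\le2L_aR_a\le2Z_aM_a$. Therefore

$$Z_a<1/2\quad\Longrightarrow\quad M_a=0.\tag{5}$$

*A large tail halves.* Fix $a\ge0$ and an integer $r\ge1$. Summing geometric series gives $\sum_{a'>a}L_{a'}=3Z_a$ and $\sum_{a'>a}R_{a'}\le4Z_a$. Hence some set $I\subseteq\{a+1,\dots,a+2r\}$ of $r$ indices has $L_{a'}+R_{a'}\le7Z_a/r$ for every $a'\in I$.

Let $a^*=\max I$ and $f_t=|I\cap[0,t]|/r$. Then $f_0=0$, and $f_t=1$ for $t\ge a^*$. By (4) and the inequality $LR\le(L+R)^2/4$,

$$M_{a^*}\le2\cdot r\cdot\frac1{r^2}\cdot\frac14\Big(\frac{7Z_a}r\Big)^2\le\frac{25Z_a^2}{r^3}.$$

Consequently,

$$Z_{a+2r}\le Z_{a^*}\le\frac{7Z_a}r+\frac{25Z_a^2}{r^3}.$$

If $Z_a\ge1/2$, choose $r=\lceil20Z_a^{1/3}\rceil$. Then $16\le r\le22Z_a^{1/3}$, and $Z_{a+2r}\le(7/16+25/8000)Z_a\le Z_a/2$.

Start from $a=0$ and repeat this step until $Z_a<1/2$. At least one step is taken, and the final index satisfies

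$$a\le44Z^{1/3}\sum_{i\ge0}2^{-i/3}\le220Z^{1/3}.$$

Now apply (5). □

### B.3 Constructing the Coresets

In both proofs, $Q=\sum_iw_ia_ia_i^\top$.

**Proof of Theorem 7.** Fix $j\in J$ and $0\le k\le d$. Rows with $p_i=0$ have $a_{i,J}=0$, and rows with $p_i=1$ cause no error. So $Q_{jk}-G_{jk}$ is the sum of the independent centered variables $(w_i-1)a_{ij}a_{ik}$ over rows with $0<p_i<1$.

For these rows, $p_i\ge\gamma4^H\sigma_i$, while $|a_{ij}a_{ik}|\le\sigma_i$ and $a_{ij}^2\le\sigma_i$. Each variable is therefore at most $4^{-H}/\gamma$ in absolute value. The total variance is at most

$$\sum_{i:\,0<p_i<1}\frac{a_{ij}^2a_{ik}^2}{p_i}\le\frac{4^{-H}}\gamma\sum_ia_{ik}^2\le\frac{4^{-H}}\gamma.$$

Bernstein's inequality gives $\Pr[|Q_{jk}-G_{jk}|>2^{-H}]\le2e^{-\gamma/3}$. By a union bound, $Q$ is admissible with probability at least $1-\delta/2$.

The leverage score term ensures, with probability at least $1-\delta/2$, that the squared loss is preserved within $1\pm\epsilon/3$ for all $x$ supported in $J$. Suppose both events hold. By Lemma 6, the minimizers of $F_\psi$ and $F^w_\psi$ are supported in $J$ for every monotone $\psi$. The approximation factor is then at most $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$.

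The expected size is at most $\gamma(\epsilon^{-2}|J|+4^H\Sigma)$, and Lemma 3 completes the proof. □

**Proof of Theorem 8.** Let $m_0=\max\{64(|J|^2+1),\,368\cdot2^H\Sigma\}$. Start with $w=\mathbf 1$. We maintain the $|J|^2+1$ linear equations

$$Q_{jk}=G_{jk}\quad(j,k\in J),\qquad\sum_iw_i\sigma_i=\Sigma.\tag{6}$$

Suppose the current size is $N>m_0$. The set $I=\{i\in\operatorname{supp}(w):w_i\sigma_i\le2\Sigma/N\}$ has at least $N/2$ elements. We will replace $w_i$ by $(1+\chi_i)w_i$ for $i\in I$, where $\chi$ is a partial coloring subject to two groups of constraints.

The first group has threshold zero and preserves (6). Its contribution to the partial coloring condition is at most $|J|^2+1\le|I|/32$.

The second group consists of the nonzero vectors $u_{jk}=(w_ia_{ij}a_{ik})_{i\in I}$ for $j\in J$ and $0\le k\le d$. Give $u_{jk}$ the threshold $\Delta/\|u_{jk}\|_2$, where $\Delta=46\Sigma/N$. This group is empty if $\Sigma=0$. Otherwise, since $e^{-t}\le1/t$, it contributes at most

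$$\frac{16}{\Delta^2}\sum_{j,k}\|u_{jk}\|_2^2=\frac{16}{\Delta^2}\sum_{i\in I}w_i^2\sigma_i^2\le\frac{64|I|}{46^2}\le\frac{|I|}{32}.$$

So the coloring exists. After negating it if necessary, at least $|I|/4\ge N/8$ of its entries equal $-1$. The update keeps the weights nonnegative, preserves (6), and leaves at most $7N/8$ rows. It changes each $Q_{jk}$ with $j\in J$ by at most $46\Sigma/N$.

Repeat until the size is at most $m_0$. Summing backward from the last round, the total change in each such entry is at most

$$\frac{46\Sigma}{m_0}\sum_{i\ge0}(7/8)^i\le2^{-H}.$$

Thus $Q$ is admissible. By Lemma 6, all minimizers of both objectives are supported in $J$, and by (6) the objectives agree on such vectors. Finally, Lemma 3 gives $m_0=O(4^H\sqrt d+16^H)$. □

### B.4 Omitted Proofs of the Lower Bounds

**Proof of Lemma 9.** Clearly $\|b\|_2=1$. The matrix $9AA^\top$ is the sum of two orthogonal projections and the Laplacian of the tree, written in the orthonormal system $(q_u)$. The tree has maximum degree at most 3, so its Laplacian has norm at most 6. Hence $AA^\top\preceq\frac89I$. The number of columns is $(h+2^{h+1}-3)+2^h+2^hs^2\le5\cdot2^hs^2$.

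(1) The path $P$ from $u_1$ to $v$ has $2h$ vertices. Give its $t$-th edge the coefficient $3\min\{t,h\}/\sqrt h$, and give the sink the coefficient $3\sqrt h$. The sum of the weighted columns telescopes to $b$. There are $2h$ coefficients, each at most $3\sqrt h$.

(2) Let $B'\subseteq B_v$ be the rows whose spikes are unused. Then $|B'|\ge s^2-s+1\ge s^2/2$. Put

$$z=\sum_{u\in P\setminus\{v\}}q_u+\frac s{|B'|}\mathbf 1_{B'}.$$

We have $\langle z,q_u\rangle=1$ for every $u\in P$. So $z$ is orthogonal to the edge columns of $T_v$, and it is also orthogonal to the used spikes. Therefore $\langle z,b-Ax_{T_v}\rangle=\sqrt h$. Since $\|z\|_2^2\le2h+1\le3h$, we get $\|Ax_{T_v}-b\|_2\ge1/\sqrt3\ge1/2$.

Let $\xi=\sum_{j\notin T_v}|x_j|$. The columns have norm at most one and $\Lambda\ge1$, so
$$F_{\psi_v}(x)\ge\max\{0,1/2-\xi\}^2+\xi\ge1/4.\qquad\square$$

**Proof of Theorem 10.** Choose

$$h=\Big\lfloor\min\big\{(\alpha\lambda)^{-2/3}/9,\ \log_2(d/5)\big\}\Big\rfloor,\qquad s=\Big\lfloor\sqrt{d/(5\cdot2^h)}\Big\rfloor.$$

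Both are positive integers. Pad the instance with zero columns until it has $d$ features. By Lemma 9, $\alpha\min F_{\psi_v}\le6\alpha\lambda h^{3/2}\le6/27<1/4$.

Suppose $w$ keeps $m_v<s$ rows of $B_v$, and let $\tilde x$ be any minimizer of $F^w_{\psi_v}$. A spike on a discarded row only adds to the penalty, so $\tilde x$ uses at most $m_v$ spikes of $B_v$.

Suppose that the sink of $v$ has coefficient $\beta\ne0$. Set it to zero, and add $\beta/s$ to the spike coefficient of each kept row of $B_v$. This changes neither $\psi_v$ nor the prediction on any kept row. It lowers the $\ell_1$ norm by at least $|\beta|(1-m_v/s)>0$, which is a contradiction. So the sink coefficient is zero, and Lemma 9 gives $F_{\psi_v}(\tilde x)\ge1/4>\alpha\min F_{\psi_v}$.

A valid coreset therefore keeps at least $s$ rows of every block. Its size is at least

$$2^hs\ge\frac12\sqrt{\frac{2^hd}5}\ge\frac12\sqrt{\frac d{10}}\,\min\Big\{2^{(\alpha\lambda)^{-2/3}/18},\sqrt{d/5}\Big\}.$$

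The claim follows because $2\sqrt{50}<15$. □

**Proof of Theorem 11.** Let $h=\lfloor\min\{\lambda^{-2/3}/25,\log_2(d/8)\}\rfloor\ge1$ and $K=2^h$.

*The input.* Take two copies of the instance with $s=1$ on disjoint rows and columns. Remove the spikes, and divide the combined response by $\sqrt2$. There are at most $8K\le d$ columns, and we pad with zero columns.

Append $K^2+K$ rows with response zero, supported on the $2K$ sinks, where they form a matrix $E$. Choose the entries of $E$ algebraically independent over the countable field $\mathbb F_0=\mathbb Q(\sqrt2,\sqrt h,\lambda)$. Choose them small enough that $\Gamma=E^\top E\preceq I/(200h)$. The input is normalized, since $8/9+1/200<1$.

*The solutions.* For a leaf $v$ of the first tree and a leaf $v'$ of the second, delete all features outside $T_v\cup T_{v'}$. The remaining columns are linearly independent, so the minimizer $x$ is unique. The vectors from Lemma 9(1), divided by $\sqrt2$, show that its cost is at most

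$$6\sqrt2\,\lambda h^{3/2}+\frac{9h}{200h}\le\frac{6\sqrt2}{125}+\frac9{200}<\frac18.$$

By Lemma 9(2), a zero sink coefficient in either copy would cause loss at least $1/8$. Thus the sink coefficients $x_v$ and $x_{v'}$ are both nonzero. All rows other than the appended ones have entries in $\mathbb F_0$. Stationarity in the coordinate $x_v$ therefore gives

$$\Gamma_{vv}x_v+\Gamma_{vv'}x_{v'}\in\mathbb F_0(x).\tag{7}$$

*What a coreset can express.* Suppose that $w$ has size $m\le K^2$ and returns exact solutions for all these penalties. Let $\mathbb F$ be generated over $\mathbb F_0$ by the entries of the kept rows.

For each pair $(v,v')$, the vector $x$ is also the unique coreset minimizer. Let $U$ be its support and $W=\operatorname{diag}(w)$. The matrix $W^{1/2}A_U$ has trivial kernel. Otherwise the coreset objective would be locally affine along a kernel direction, contradicting uniqueness. Hence $x_U$ solves the nonsingular system

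$$A_U^\top WA_Ux_U=A_U^\top Wb-\tfrac\lambda2\operatorname{sign}(x_U),$$

and its entries lie in $\mathbb F(w)$. By (7), all $K^2$ numbers $\Gamma_{vv'}$ lie in the field generated over $\mathbb F$ by the $m$ nonzero weights and the $K$ numbers $\Gamma_{vv}$. This field has transcendence degree at most $m+K$ over $\mathbb F$.

*Counting.* At least $K$ appended rows are discarded. Write them as $[X\ \ Y]$, split according to the two trees. The entries of $X$ and $Y$ are algebraically independent over $\mathbb F$, and the matrix $(\Gamma_{vv'})$ equals $X^\top Y$ plus a matrix over $\mathbb F$.

A polynomial relation over $\mathbb F$ among the $\Gamma_{vv'}$ would thus hold identically in $X$ and $Y$. The map $(X,Y)\mapsto X^\top Y$ is onto $\mathbb R^{K\times K}$, so the polynomial must be zero. The $K^2$ numbers $\Gamma_{vv'}$ are therefore algebraically independent over $\mathbb F$, and $m+K\ge K^2$.

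Every exact coreset consequently has size at least $K^2-K\ge K^2/2$. The theorem follows from $K\ge\frac12\min\{2^{\lambda^{-2/3}/25},d/8\}$. □
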